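\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\Id}{Id}
\newcommand{\cdom}{\overline{\dom}\,}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
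\numberwithin{equation}{section}

\title{\sffamily A TROTTER--KATO THEOREM FOR\\ EQUILIBRIUM PROBLEMS AND ITS CONVERSE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We characterize the maximally monotone operators that can be split
without a qualification condition. They are the operators that admit a
\emph{closed form}, an antisymmetric equilibrium bifunction with a
semicontinuity property. The class contains the operators of standard
equilibrium problems, subdifferentials, sectorial operators, coercive
variational operators, and all operators with closed domain. Closed
forms can be added whenever their domains meet. The sequential,
parallel, Douglas--Rachford, and Peaceman--Rachford products then
converge strongly to the semigroup of the sum of the forms, even if the
sum of the operators is empty. Conversely, an operator has a closed form
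if the product formula holds whenever it is coupled to two scalar
unknowns by two convex constraints. For every $N$, the product formula
fails for some $N$-cyclically monotone operator in the plane.

\medskip\noindent
\emph{Keywords:} closed form, Douglas--Rachford splitting, equilibrium
problem, maximally monotone operator, Trotter product formula.

\noindent
\emph{MSC:} Primary 47H05, 47H20. Secondary 47J20, 47J35, 90C33.
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty subset of a real Hilbert space $\HH$ and let
$H\colon C\times C\to\RR$. The equilibrium problem
\begin{equation}\label{e:ep}
\text{find}\quad x\in C\quad\text{such that}\quad
(\forall y\in C)\quad H(x,y)\geq0
\end{equation}
asks for a zero of the operator $A_H$ defined by
\begin{equation}\label{e:AH}
u\in A_Hx\quad\Leftrightarrow\quad x\in C\ \text{ and }\
(\forall y\in C)\quad H(x,y)+\scal{x-y}{u}\geq0.
\end{equation}
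It is usually studied under the conditions of Blum and Oettli \cite{BO}.

\begin{assumption}\label{a:1}
The set $C$ is closed and convex and, for all $x,y,z$ in $C$:
\begin{enumerate}
\item $H(x,x)=0$ and $H(x,y)+H(y,x)\leq0$.
\item $H(x,\cdot)$ is convex and lower semicontinuous.
\item $\varlimsup_{\varepsilon\downarrow0}
H(x+\varepsilon(z-x),y)\leq H(x,y)$.
\end{enumerate}
\end{assumption}

In this case $A_H$ is maximally monotone, and its resolvent is the
resolvent $J_H$ of the bifunction \cite{AKT,CH}. Suppose that $H=F+G$,
where $F$ and $G$ satisfy Assumption~\ref{a:1}. Brice\~no-Arias \cite{BA}
showed that, if $\spa(C-C)$ is closed, then \eqref{e:ep} is equivalent
to $0\in A_Fx+A_Gx$, and he solved this inclusion by Douglas--Rachford
splitting. Without the qualification condition, the inclusion may carry
no information. For instance, let
$C=\{x\in\ell^2\mid(\forall k)\ |x_k|\leq2^{-k}\}$ and
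$F(x,y)=-G(x,y)=\sum_k(y_k-x_k)$. For large $k$, a point of $\dom A_F$
satisfies $x_k=-2^{-k}$ and a point of $\dom A_G$ satisfies $x_k=2^{-k}$.
Thus $A_F+A_G$ is empty, although every point of $C$ solves \eqref{e:ep}.

Bifunctions can therefore be added when their operators cannot. A
splitting scheme, however, sees only the operators. We ask whether it
nevertheless recovers the sum of the bifunctions, and whether this is
what distinguishes equilibrium problems among monotone inclusions. Let
$M$ be maximally monotone and let $(e^{-tM})_{t\geq0}$ be the semigroup
of $x'+Mx\ni0$. A family $(U_h)_{h>0}$ of nonexpansive operators
\emph{satisfies the product formula with limit $M$} if
\begin{equation}\label{e:pf}
(\forall x\in\cdom M)\quad U_{t/n}^nx\to e^{-tM}x
\quad\text{uniformly for bounded }t\geq0,
\end{equation}
where $U_0=\Id$.

\begin{problem}\label{prob:1}
Decide whether the splitting schemes built from $A_F$ and $A_G$ always
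satisfy the product formula with limit $A_{F+G}$. More generally,
determine the maximally monotone operators for which product formulas
hold with no qualification condition.
\end{problem}

For general operators $A$ and $B$, the classical product formulas assume
that $A+B$, or its closure, is maximally monotone \cite{Br73,BP70}. The
formulas of Lions and Mercier \cite{LM} for the Douglas--Rachford and
Peaceman--Rachford schemes also assume maximality of the sum. For
products of semigroups, this hypothesis has been removed in two cases.
Kato \cite{Ka} treated self-adjoint operators, and the addendum to his
paper, due to Simon, covers closed sectorial forms. Kato and Masuda
\cite{KM} treated subdifferentials; see \cite{OP} and its references for
gradient flows in metric spaces. The first case uses linearity and the
second uses a potential, whereas an equilibrium problem may have
neither. In the opposite direction, the formula can fail for a linear
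generator and a projection in infinite dimension \cite{MS}. Matolcsi
\cite{Ma} proved that its validity for all orthogonal projections
characterizes closed sectorial forms. To our knowledge, no nonlinear
version of this characterization is available, nor any theorem that
contains both the sectorial and the subdifferential case.

We solve Problem~\ref{prob:1} by introducing closed forms of nonlinear
operators. Section~\ref{sec:2} gives examples, shows that the notion
reduces to sectoriality in the linear case, and proves that closed forms
can be added. Section~\ref{sec:3} establishes the product formulas.
Section~\ref{sec:4} shows that closed forms are necessary and gives a
planar counterexample. Our results concern the limit \eqref{e:pf}. We
make no claim about the long-run behavior of an iteration with fixed
step when the qualification condition fails.

\medskip\noindent
{\bf Notation and preliminaries}\\
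Weak convergence is denoted by $\weakly$. The projector, distance
function, and normal cone of a nonempty closed convex set $K$ are $P_K$,
$d_K$, and $N_K$. The class of proper lower semicontinuous convex
functions is $\Gamma_0(\HH)$. Let $A$ be maximally monotone, and set
$J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$. We use the following facts from
\cite{Br73}. The set $D=\cdom A$ is convex, and $J_{hA}x\to P_Dx$ as
$h\downarrow0$. The family $(e^{-tA})_{t\geq0}$ is a continuous semigroup
of nonexpansive maps of $D$, whose rest points are the zeros of $A$. If
$x\in\dom A$, then $z(t)=e^{-tA}x$ is Lipschitz continuous and
$-z'(t)\in Az(t)$ almost everywhere. We also need the nonlinear Chernoff
theorem.

\begin{lemma}[{\cite[Theorem~3.2]{BP72}}]\label{l:BP}
Let $M$ be maximally monotone and let $(U_h)_{h>0}$ be nonexpansive
operators from $\HH$ to $\HH$. Suppose that, for all $\sigma>0$ and
$w\in\cdom M$,
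\begin{equation}\label{e:res}
\Big(\Id+\frac{\sigma}{h}(\Id-U_h)\Big)^{-1}w\to J_{\sigma M}w
\quad\text{as }h\downarrow0.
\end{equation}
Then $(U_h)$ satisfies the product formula with limit $M$.
\end{lemma}

\section{Monotone operators and closed forms}\label{sec:2}

\subsection{Closed forms associated to monotone operators}

\begin{definition}\label{d:form}
Let $A$ be maximally monotone. A sequence $(z_n,u_n)$ in $\gra A$ is
\emph{admissible at $x$} if $z_n\weakly x$ and
$\varlimsup\scal{z_n-x}{u_n}\leq0$.

Let $\varnothing\neq C\subset\HH$ and let $F\colon C\times C\to\RR$
satisfy $F(x,y)=-F(y,x)$. We agree that $F(y,x)=+\infty$ when $y\in C$
and $x\notin C$. Then $F$ is a \emph{closed form of $A$ on $C$} if, for
every $x\in\HH$ and every sequence admissible at $x$,
\begin{equation}\label{e:form}
(\forall y\in C)\quad\varliminf\scal{z_n-y}{u_n}\geq F(y,x).
\end{equation}
The closed form is \emph{complete} if $x\in C$ whenever
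$(z_n,u_n)\in\gra A$, $z_n\weakly x$, and
$\sup_n\scal{z_n-y}{u_n}<+\infty$ for some $y\in C$.
\end{definition}

Condition \eqref{e:form} is modeled on the pseudomonotonicity of Brezis
\cite{Br68}, with a bifunction in place of the value of the operator at
$x$. Representations of monotone operators by antisymmetric functions go
back to Krauss \cite{Kr}.

\begin{proposition}\label{p:basic}
Let $F$ be a closed form of $A$ on $C$. Then:
\begin{enumerate}
\item $A=A_F$.
\item $C$ is convex and $\dom A\subset C\subset\cdom A$.
\item For every $y\in C$ there is $c\geq0$ such that
$\scal{z-y}{u}\geq-c(1+\|z\|)$ for all $(z,u)\in\gra A$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i). Constant sequences are admissible, so \eqref{e:form} gives
$\dom A\subset C$ and $\gra A\subset\gra A_F$. Since $F$ is antisymmetric,
$A_F$ is monotone. Hence $A=A_F$.

(ii). Set $D=\cdom A$. For $p\in\HH$, put
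\begin{equation}\label{e:yos}
z_n=J_{A/n}p\quad\text{and}\quad u_n=n(p-z_n)\in Az_n.
\end{equation}
Then $z_n\to x=P_Dp$ and
$\scal{z_n-x}{u_n}=n(\scal{z_n-x}{p-x}-\|z_n-x\|^2)\leq0$, so the sequence
is admissible at $x$. If $p\in C$, then
$\scal{z_n-p}{u_n}=-n\|z_n-p\|^2$ is bounded below, and thus $p\in D$. If
$p$ is a convex combination of $y,y'\in C$, then $p=x$ and
$\scal{z_n-p}{u_n}\leq0$. Hence $\scal{z_n-y}{u_n}$ and
$\scal{z_n-y'}{u_n}$ cannot both tend to $+\infty$, and $p\in C$.

(iii). There is $r>0$ such that $\scal{z-y}{u}\geq-1$ whenever
$(z,u)\in\gra A$ and $\|z-y\|\leq2r$. Otherwise we would obtain a
sequence admissible at $y$ that contradicts $F(y,y)=0$. Now let
$(z,u)\in\gra A$ with $\|z-y\|>2r$. Set $\theta=r/\|z-y\|$ and use
\eqref{e:yos} with $p=y+\theta(z-y)\in D$. For large $n$,
\[
\theta\scal{z_n-z}{u}\leq\theta\scal{z_n-z}{u_n}
=\scal{z_n-p}{u_n}-(1-\theta)\scal{z_n-y}{u_n}\leq1-\theta.
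\]
Since $z_n-z\to(1-\theta)(y-z)$, we get $\scal{z-y}{u}\geq-\|z-y\|/r$.
\end{proof}

The next criterion produces closed forms from convex bifunctions.

\begin{proposition}\label{p:crit}
Let $A$ be maximally monotone, let $C\supset\dom A$ be convex, and let
$H\colon C\times C\to\RR$ vanish on the diagonal and be convex in its
second variable. Suppose that:
\begin{itemize}
\item[\textup{(a)}] $H(y,z)\leq\scal{z-y}{u}$ for all $y\in C$ and
$(z,u)\in\gra A$.
\item[\textup{(b)}] If $(z_n,u_n)\in\gra A$, $z_n\weakly x$, and
$\sup_n\scal{z_n-y}{u_n}<+\infty$ for some $y\in C$, then $x\in C$ and
$H(p,x)\leq\varliminf H(p,z_n)$ for every $p\in C$.
\end{itemize}
Then a complete closed form of $A$ on $C$ is given by
\begin{equation}\label{e:sharp}
H^\sharp(x,y)=H\Big(\frac{x+y}2,y\Big)-H\Big(\frac{x+y}2,x\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $(z_n,u_n)$ be admissible at $x$, let $y\in C$, and suppose that
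$\alpha=\varliminf\scal{z_n-y}{u_n}<+\infty$. Pass to a subsequence along
which $\alpha$ is a limit. By (b), $x\in C$. With $p=(x+y)/2$, we have
$\scal{z_n-y}{u_n}=2\scal{z_n-p}{u_n}-\scal{z_n-x}{u_n}$. Hence (a) and (b)
give $\alpha\geq2H(p,x)$. By convexity, $H(p,x)+H(p,y)\geq0$, and so
$\alpha\geq H^\sharp(y,x)$. Completeness is part of (b).
\end{proof}

\begin{example}\label{ex:forms}
Proposition~\ref{p:crit} applies in the following cases. In the first
three, (a) is immediate and (b) follows from the weak lower
semicontinuity of functions in $\Gamma_0(\HH)$.
\begin{enumerate}
\item $A=A_H$, where $H$ satisfies Assumption~\ref{a:1}.
\item $A=\partial f$, where $f\in\Gamma_0(\HH)$. Take $C=\dom f$ and
$H(x,y)=f(y)-f(x)$.
\item $A$ is any maximally monotone operator with closed domain. Take
$C=\dom A$ and $H(x,y)=\scal{y-x}{u_x}$, where $u_x\in Ax$ is arbitrary.
\item Let $V$ be a reflexive Banach space continuously embedded in $\HH$.
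Let $\Lambda\colon V\to V^*$ be monotone and hemicontinuous, and suppose
that, for every $y\in V$,
\[
\frac{\langle z-y,\Lambda z\rangle+\|z\|^2}{\|z\|_V}\to+\infty
\quad\text{as }\|z\|_V\to+\infty.
\]
Take $C=V$, $H(x,y)=\langle y-x,\Lambda x\rangle$, and $A=A_H$. The
Browder--Minty theorem \cite{Li} shows that $\Id+A$ is onto, so $A$ is
maximally monotone. Monotonicity gives (a). A sequence as in (b) is
bounded in $V$, hence converges weakly to $x$ in $V$, and (b) follows.
\end{enumerate}
\end{example}

For linear operators we recover the classical notion. Indeed,
\eqref{e:sect} below is the sector condition for $\Id+A$.

\begin{proposition}\label{p:lin}
Let $A\colon\dom A\subset\HH\to\HH$ be linear and maximally monotone, and
set $\|x\|_V^2=\|x\|^2+\scal{x}{Ax}$. Then $A$ has a closed form if and
only if, for some $c\geq0$,
\begin{equation}\label{e:sect}
(\forall x,y\in\dom A)\quad|\scal{y}{Ax}|\leq c\|x\|_V\|y\|_V.
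\end{equation}
\end{proposition}

\begin{proof}
Let $V$ be the Hilbert space completion of $(\dom A,\|\cdot\|_V)$, and let
$j\colon V\to\HH$ extend the inclusion continuously.

If \eqref{e:sect} holds, $A$ extends to a bounded monotone linear map
$\Lambda\colon V\to V^*$. If $jv=0$, then
$\langle v,\Lambda x\rangle=\scal{jv}{Ax}=0$ for every $x\in\dom A$, and
letting $x\to v$ gives $\|v\|_V=0$. Thus $j$ is injective.
Example~\ref{ex:forms}(iv) yields a monotone extension of $A$ with a
closed form, and this extension is $A$ itself.

Now let $A$ have a closed form on $C$, so that $0\in C$, and suppose that
\eqref{e:sect} fails. By the uniform boundedness principle, there is
$v\in V$ such that, with $x=jv$, the numbers $\scal{x}{Az}$ are unbounded
for $z\in\dom A$ with $\|z\|_V\leq1$. After rescaling, we find
$x_k\in\dom A$ with $\|x_k\|_V\to0$ and $\scal{x}{Ax_k}\to+\infty$. The
sequence $(x_k,Ax_k)$ is admissible at $0$ and
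$\scal{x_k-x}{Ax_k}\to-\infty$. Hence $x\notin C$.

On the other hand, take $v_n\in\dom A$ with $v_n\to v$ in $V$, and set
$z_n=v_n+x_{k_n}$, where $k_n\geq n$. Then $z_n\to x$ and
$\scal{z_n}{Az_n}$ is bounded independently of the choice of $(k_n)$. If
$k_n$ is large enough, then $\scal{z_n-x}{Az_n}\leq0$. Thus
\eqref{e:form} with $y=0$ gives $x\in C$, a contradiction.
\end{proof}

\subsection{Monotone operator associated to a sum of closed forms}

It is convenient to extend \eqref{e:form} to other sequences of
functions. Let $F\colon C\times C\to\RR$ be antisymmetric. We say that a
sequence of functions $\ell_n\colon\HH\to\RR$ \emph{dominates $F$ at
$x\in\HH$} if:
\begin{itemize}
\item $\inf_n\ell_n(y)>-\infty$ for every $y\in C$;
\item along every subsequence with $\varlimsup\ell_n(x)\leq0$, we have
$\varliminf\ell_n(y)\geq F(y,x)$ for every $y\in C$.
\end{itemize}
Domination passes to subsequences. It also passes to any $(\ell_n')$ such
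that $\ell_n'(p)\geq\ell_n(p)-o(1)$ for each $p\in C\cup\{x\}$. If $F$ is a
closed form of $A$, $(z_n,u_n)\in\gra A$, and $z_n\weakly x$, then
$\scal{z_n-\cdot}{u_n}$ dominates $F$ at $x$, by
Proposition~\ref{p:basic}(iii).

\begin{lemma}\label{l:dom}
The following hold.
\begin{enumerate}
\item If $(\ell_n)$ dominates $F$ at $x$ and $\sup_n\ell_n(y)<+\infty$ for
some $y\in C$, then $\varliminf\ell_n(x)\geq0$.
\item For $1\leq i\leq m$, let $(\ell_{i,n})_n$ dominate
$F_i\colon C_i\times C_i\to\RR$ at $x$, and let
$C=\bigcap_iC_i\neq\varnothing$. Then $\sum_i\ell_{i,n}$ dominates
$\sum_iF_i\colon C\times C\to\RR$ at $x$.
\item Let $\sigma>0$, $w\in\HH$, and $x_n\weakly x$. If
$\sigma^{-1}\scal{x_n-\cdot}{w-x_n}$ dominates $F$ at $x$, then $x_n\to x$
and $w\in x+\sigma A_Fx$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). Suppose that $\ell_n(x)\leq-\delta<0$ along a subsequence. Then
$F(y,x)<+\infty$, so $x\in C$. Testing at $x$ gives $-\delta\geq F(x,x)=0$,
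which is absurd.

(ii). The lower bound is clear. Consider a subsequence with
$\varlimsup\sum_i\ell_{i,n}(x)\leq0$, and let $y\in C$. We may suppose that
$\varliminf\sum_i\ell_{i,n}(y)$ is finite and is a limit. Each
$(\ell_{i,n}(y))_n$ is then bounded, and (i) gives
$\varliminf\ell_{i,n}(x)\geq0$. Hence $\ell_{i,n}(x)\to0$ for every $i$.
Therefore $x\in C_i$ and $\varliminf\ell_{i,n}(y)\geq F_i(y,x)$. It remains
to add these inequalities.

(iii). Call these functions $\ell_n$. They are bounded at each point, and
$\sigma\ell_n(x)=-\|x_n-x\|^2+o(1)$. By (i), $x_n\to x$. Domination then
gives $\sigma^{-1}\scal{x-y}{w-x}\geq F(y,x)$ for every $y\in C$.
\end{proof}

The only link between the operators that we require is the following.

\begin{assumption}\label{a:2}
For $1\leq i\leq m$, $A_i$ is maximally monotone and has a closed form
$F_i$ on $C_i$, and $C=\bigcap_iC_i\neq\varnothing$. We set
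$F=\sum_iF_i\colon C\times C\to\RR$ and $M=A_F$.
\end{assumption}

For $\lambda>0$ we write $A^\lambda=(\Id-J_{\lambda A})/\lambda$ for the
Yosida approximation, and we set $A^0=A$.

\begin{theorem}\label{t:sum}
Under Assumption~\ref{a:2}, the following hold:
\begin{enumerate}
\item $M$ is a maximally monotone extension of $\sum_iA_i$.
\item For all $\sigma>0$ and $w\in\HH$,
$(\Id+\sigma\sum_iA_i^{\lambda_i})^{-1}w\to J_{\sigma M}w$ as the
parameters $\lambda_i\geq0$, at most one of which is zero, tend to $0$.
\item $F$ is a closed form of $M$, and it is complete if every $F_i$ is.
In particular, $\dom M\subset C\subset\cdom M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) and (ii). By \eqref{e:AH} and Proposition~\ref{p:basic}(i), $M$ is
monotone and extends $\sum_iA_i$. Take parameters $\lambda_{i,n}\to0$. The
operator $\sum_iA_i^{\lambda_{i,n}}$ is maximally monotone, since all its
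terms but at most one are Lipschitz continuous on $\HH$. Let $x_n$ be the
corresponding point in (ii). There are $(z_{i,n},u_{i,n})\in\gra A_i$ with
$x_n=z_{i,n}+\lambda_{i,n}u_{i,n}$ and $\sigma\sum_iu_{i,n}=w-x_n$. Thus
\begin{equation}\label{e:energy}
(\forall p\in\HH)\quad
\sum_i\scal{z_{i,n}-p}{u_{i,n}}+\sum_i\lambda_{i,n}\|u_{i,n}\|^2
=\frac1\sigma\scal{x_n-p}{w-x_n}.
\end{equation}
Fix $p\in C$. Since $\|z_{i,n}\|\leq\|x_n\|+O(1)$,
Proposition~\ref{p:basic}(iii) bounds the first sum from below by
$-c(1+\|x_n\|)$. Hence $(x_n)$ and $(\lambda_{i,n}\|u_{i,n}\|^2)_n$ are
bounded, and $x_n-z_{i,n}\to0$.

Consider a subsequence with $x_n\weakly x$. By Lemma~\ref{l:dom}(ii), the
right side of \eqref{e:energy} dominates $F$ at $x$. By
Lemma~\ref{l:dom}(iii), the subsequence converges strongly and
$w\in x+\sigma Mx$. Thus $\Id+\sigma M$ is onto, and $M$ is maximally
monotone. Moreover $x=J_{\sigma M}w$, so the whole sequence converges.

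(iii). Let $(\xi_n,v_n)\in\gra M$ with $\xi_n\weakly x$. For each $n\geq1$,
apply the above with $\sigma=1$, $w=\xi_n+v_n$, and small enough
parameters. We obtain $(z_{i,n},u_{i,n})\in\gra A_i$ such that
$\|z_{i,n}-\xi_n\|\leq1/n$ and
\[
(\forall p\in\HH)\quad
\sum_i\scal{z_{i,n}-p}{u_{i,n}}\leq\scal{\xi_n-p}{v_n}+\frac{1+\|p\|}{n}.
\]
By Lemma~\ref{l:dom}(ii), $\scal{\xi_n-\cdot}{v_n}$ dominates $F$ at $x$,
which proves \eqref{e:form}. If the right side is bounded above at some
$p\in C$, so is each term on the left. This proves the assertion on
completeness.
\end{proof}

\begin{remark}
By (ii), $M$ depends only on the operators $A_i$. For $m=2$ it is the
variational sum of Attouch, Baillon, and Th\'era \cite{ABT}, who
identified this sum with $\partial(f+g)$ in the case of two
subdifferentials.
\end{remark}

\section{Splitting schemes and convergence}\label{sec:3}

As in \cite{KM}, we verify \eqref{e:res} by passing to the limit in a
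variational inequality. There is now no potential to control the factors
of the product, and domination takes its place.

Let $A$ have a closed form, and set $D=\cdom A$. By a \emph{step family}
for $A$ we mean the family $U_h=J_{hA}$ or, if the form is complete, the
family $U_h=e^{-hA}P_D$. In both cases $U_h$ is nonexpansive. For
$y\in D$, $U_hy$ is bounded for $h\leq1$ and tends to $y$ as
$h\downarrow0$. In particular, $\|U_ha\|\leq\|a\|+O(1)$ uniformly for
$a\in\HH$ and $h\leq1$. We set
\begin{equation}\label{e:ell}
\ell_{a,h}(p)=\frac{\|a-p\|^2-\|U_ha-p\|^2}{2h}.
\end{equation}

\begin{lemma}\label{l:step}
Let $F$ be a closed form of $A$ on $C$, and let $(U_h)$ be a step family.
\begin{enumerate}
\item For every $y\in C$ there is $c\geq0$ such that
$\ell_{a,h}(y)\geq d_D(a)^2/(2h)-c(1+\|a\|)$ for all $a\in\HH$ and
$0<h\leq1$.
\item Suppose that $h_n\to0$, $a_n\weakly x$, $U_{h_n}a_n\weakly x$, and
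$\sup_n\ell_{a_n,h_n}(y_0)<+\infty$ for some $y_0\in C$. Then
$(\ell_{a_n,h_n})$ dominates $F$ at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $z=J_{hA}a$ and $u=(a-z)/h$, then
$\ell_{a,h}(p)=\scal{z-p}{u}+\|a-z\|^2/(2h)$. Both claims follow for
resolvents. Now let $U_h=e^{-hA}P_D$. For $a\in\dom A$, set
$z(t)=e^{-tA}a$ and $u(t)=-z'(t)$. Then
\begin{equation}\label{e:avg}
\ell_{a,h}(p)=\frac1h\int_0^h\scal{z(t)-p}{u(t)}\,dt.
\end{equation}
For arbitrary $a$ and $p\in D$, the projection inequality gives
\begin{equation}\label{e:proj}
\ell_{a,h}(p)\geq\frac{d_D(a)^2}{2h}+\ell_{P_Da,h}(p).
\end{equation}

(i). For $a\in\dom A$, use \eqref{e:avg} and
Proposition~\ref{p:basic}(iii). The bound extends to $D$ by density, and
to $\HH$ by \eqref{e:proj}.

(ii). By (i), $d_D(a_n)\to0$, so $x\in D$. Choose $a_n'\in\dom A$ with
$\|a_n'-P_Da_n\|\leq h_n^2$. By \eqref{e:proj},
$\ell_{a_n,h_n}(p)\geq\ell_{a_n',h_n}(p)-o(1)$ for $p\in D$. We may
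therefore assume that $a_n\in\dom A$. Write $z_n(t)$, $u_n(t)$, and
$\ell_n$ for the corresponding objects in \eqref{e:avg}.

We claim that $z_n(t_n)\weakly x$ for every choice of $t_n\in[0,h_n]$.
The sequence $(\ell_n(y_0))$ is bounded and $z_n(0)-z_n(h_n)\weakly0$.
Hence $\|z_n(0)-p\|^2-\|z_n(h_n)-p\|^2\to0$ for every $p\in\HH$. For
$p\in D$, nonexpansiveness gives
\[
\|z_n(h_n)-p\|-o(1)\leq\|z_n(t_n)-p\|\leq\|z_n(0)-p\|+o(1).
\]
Thus $\|z_n(t_n)-p\|^2-\|z_n(0)-p\|^2\to0$ for $p\in D$. Let $x'\in D$ be a
weak cluster point of $(z_n(t_n))$. Subtracting the relations for $p=x$
and $p=x'$ gives $\scal{z_n(t_n)-z_n(0)}{x'-x}\to0$. Hence $x'=x$, as
claimed.

The lower bound required for domination follows from (i). Consider a
subsequence with $\varlimsup\ell_n(x)\leq0$, and let $y\in C$. We may
suppose that $\ell_n(y)$ has a finite limit. Put
$\ell_{n,t}=\scal{z_n(t)-\cdot}{u_n(t)}$, where $t$ is restricted to the
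subset of full measure of $[0,h_n]$ on which $u_n(t)\in Az_n(t)$.

For each $n$ there is $t$ with $\ell_{n,t}(y)\leq\ell_n(y)$, so
completeness gives $x\in C$. Since $F(x,x)=0$, the claim and
\eqref{e:form} yield $\varliminf_n\inf_t\ell_{n,t}(x)\geq0$. Choose
positive numbers $\varepsilon_n\to0$ such that
$\inf_t\ell_{n,t}(x)\geq-\varepsilon_n^2$ and
$\ell_n(x)\leq\varepsilon_n^2$. By \eqref{e:avg}, there is $t_n$ with
\[
\ell_{n,t_n}(y)+\varepsilon_n^{-1}\ell_{n,t_n}(x)
\leq\ell_n(y)+\varepsilon_n.
\]
The first term is bounded below, so $\varlimsup\ell_{n,t_n}(x)\leq0$. Also
$\ell_{n,t_n}(y)\leq\ell_n(y)+2\varepsilon_n$. Applying \eqref{e:form} to
$(z_n(t_n),u_n(t_n))$, we obtain $\lim\ell_n(y)\geq F(y,x)$.
\end{proof}

We first treat the sequential and parallel schemes. With resolvents of
bifunctions as factors, these are the schemes studied in \cite{Mo}.

\begin{theorem}\label{t:trotter}
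Suppose that Assumption~\ref{a:2} holds, and let $(U_{i,h})$ be a step
family for $A_i$. Then each of the families
\[
U_h=U_{m,h}\cdots U_{1,h}\qquad\text{and}\qquad
U_h=\frac1m\sum_{i=1}^mU_{i,mh}
\]
satisfies the product formula with limit $M$. The initial points allowed
in \eqref{e:pf} are those of $\overline C$.
\end{theorem}

\begin{proof}
Fix $\sigma>0$, $w\in\HH$, $y\in C$, and $h_n\downarrow0$. Let $x_n$ be the
left side of \eqref{e:res} for $h=h_n$, so that
$(x_n-U_{h_n}x_n)/h_n=(w-x_n)/\sigma$. Then
\begin{equation}\label{e:tel}
(\forall p\in\HH)\quad
\frac{\|x_n-p\|^2-\|U_{h_n}x_n-p\|^2}{2h_n}
\leq\frac1\sigma\scal{x_n-p}{w-x_n}.
\end{equation}

In the sequential case, set $a_{0,n}=x_n$ and
$a_{i,n}=U_{i,h_n}a_{i-1,n}$. Let $\ell_{i,n}$ be the function
\eqref{e:ell} of the $i$th step. The left side of \eqref{e:tel} is
$\sum_i\ell_{i,n}(p)$. Taking $p=y$ and using Lemma~\ref{l:step}(i), we see
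that $(x_n)$ is bounded. So are all the sequences $(a_{i,n})_n$ and
$(\ell_{i,n}(y))_n$, and the distance from $a_{i-1,n}$ to $\cdom A_i$
tends to $0$.

From any subsequence, extract another along which $a_{i,n}\weakly\xi_i$
and $\|a_{i,n}-\xi_i\|\to\rho_i$ for every $i$. Since
$\xi_{i-1}\in\cdom A_i$, we have $U_{i,h_n}\xi_{i-1}\to\xi_{i-1}$. Therefore
\[
\rho_i^2+\|\xi_i-\xi_{i-1}\|^2=\lim\|a_{i,n}-\xi_{i-1}\|^2\leq\rho_{i-1}^2.
\]
But $a_{m,n}-a_{0,n}\to0$, so $\rho_m=\rho_0$. Hence all the $\xi_i$ are
equal to one point $x$. By Lemmas~\ref{l:step}(ii) and~\ref{l:dom}(ii),
the right side of \eqref{e:tel} dominates $F$ at $x$. By
Lemma~\ref{l:dom}(iii), $x_n\to J_{\sigma M}w$ along the subsequence, and
hence along the whole sequence.

In the parallel case, set $b_{i,n}=U_{i,mh_n}x_n$, and let $\ell_{i,n}$ be
the function \eqref{e:ell} of this step. The left side of \eqref{e:tel} is
\[
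\sum_i\ell_{i,n}(p)+\frac1{2mh_n}\sum_i\|b_{i,n}-U_{h_n}x_n\|^2.
\]
Again $(x_n)$ and $(\ell_{i,n}(y))_n$ are bounded, and now
$b_{i,n}-x_n\to0$. The same lemmas apply to every weakly convergent
subsequence of $(x_n)$, and $x_n\to J_{\sigma M}w$.

In both cases, Lemma~\ref{l:BP} and Theorem~\ref{t:sum}(iii) complete the
proof.
\end{proof}

For the Douglas--Rachford scheme, the governing point need not be close
to its shadow. We show that it is close when $w\in\overline C$, which is
all that Lemma~\ref{l:BP} requires.

\begin{theorem}\label{t:DR}
Suppose that Assumption~\ref{a:2} holds with $m=2$. Let $0<\lambda\leq2$
and set
\[
T_h=\Big(1-\frac\lambda2\Big)\Id+\frac\lambda2R_{hA_1}R_{hA_2}.
\]
Then, for every $x\in\overline C$, $T_{t/n}^nx\to e^{-\lambda tM}x$
uniformly for bounded $t\geq0$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{l:BP} to $U_h=T_{h/\lambda}$. Fix $\sigma>0$,
$w\in\overline C$, and $h_n\downarrow0$. Let $x_n$ solve
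$x_n+\sigma(x_n-T_{h_n}x_n)/(\lambda h_n)=w$, and set
\begin{align*}
y_n&=J_{h_nA_2}x_n,&v_n&=(x_n-y_n)/h_n\in A_2y_n,\\
z_n&=J_{h_nA_1}(2y_n-x_n),&u_n&=(2y_n-x_n-z_n)/h_n\in A_1z_n.
\end{align*}
Then $u_n+v_n=(y_n-z_n)/h_n=(w-x_n)/\sigma$. Since $y_n=x_n-h_nv_n$ and
$z_n=x_n-h_n(u_n+2v_n)$, we have, for every $p\in\HH$,
\begin{equation}\label{e:DRid}
\begin{aligned}
\ell_n(p)&:=\scal{z_n-p}{u_n}+\scal{y_n-p}{v_n}\\
&=\scal{x_n-p}{u_n+v_n}-h_n\|u_n+v_n\|^2
\leq\frac1\sigma\scal{x_n-p}{w-x_n}.
\end{aligned}
\end{equation}
As $\|y_n\|+\|z_n\|=O(1+\|x_n\|)$, Proposition~\ref{p:basic}(iii) shows
that $(x_n)$, $(y_n)$, and $(z_n)$ are bounded. Hence $y_n-z_n\to0$.

For $p\in C$, both terms of $\ell_n(p)$ are bounded below and their sum is
bounded above. Thus $\scal{y_n-p}{x_n-y_n}=h_n\scal{y_n-p}{v_n}\to0$. By
boundedness, this extends to $p\in\overline C$. In particular,
\begin{equation}\label{e:orth}
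\scal{y_n-w}{x_n-y_n}\to0.
\end{equation}

Consider a subsequence with $y_n\weakly x$. Then $(\ell_n)$ dominates $F$
at $x$. Set $d_n=x_n-y_n$ and $e_n=y_n-x$. By \eqref{e:DRid} and
\eqref{e:orth},
\[
\sigma\ell_n(x)\leq\scal{e_n+d_n}{w-y_n-d_n}
=-\|e_n\|^2-\scal{e_n}{d_n}-\|d_n\|^2+o(1).
\]
Lemma~\ref{l:dom}(i) forces $d_n\to0$ and $e_n\to0$, so $x_n\to x$. Finally,
\eqref{e:DRid} and Lemma~\ref{l:dom}(iii) give $x=J_{\sigma M}w$. Hence the
whole sequence $(x_n)$ converges to $J_{\sigma M}w$.
\end{proof}

We can now answer the first question in Problem~\ref{prob:1}. The two
bifunctions need not have the same domain.

\begin{theorem}\label{t:ep}
Let $F$ and $G$ satisfy Assumption~\ref{a:1} on sets $C_1$ and $C_2$ with
$C=C_1\cap C_2\neq\varnothing$, and regard $F+G$ as a bifunction on $C$.
Let $x_0\in C$ and $0<\lambda\leq2$. Given $t>0$ and $n\geq1$, set
$\gamma=t/n$ and
\[
(\forall k\geq0)\quad
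\begin{cases}
y_k=J_{\gamma G}x_k\\
z_k=J_{\gamma F}(2y_k-x_k)\\
x_{k+1}=x_k+\lambda(z_k-y_k).
\end{cases}
\]
Then, as $n\to+\infty$, $x_n$ converges strongly to
$e^{-\lambda tA_{F+G}}x_0$, uniformly for bounded $t$. The sequential and
parallel schemes built from the resolvents or the semigroups of $A_F$ and
$A_G$ satisfy the product formula with limit $A_{F+G}$.
\end{theorem}

\begin{proof}
The bifunction $F+G$ satisfies Assumption~\ref{a:1}. By
Example~\ref{ex:forms}(i), $F^\sharp$, $G^\sharp$, and
$(F+G)^\sharp=F^\sharp+G^\sharp$ are complete closed forms of $A_F$, $A_G$,
and $A_{F+G}$. Proposition~\ref{p:basic}(i) gives
$A_{F^\sharp+G^\sharp}=A_{F+G}$. Now apply Theorems~\ref{t:trotter}
and~\ref{t:DR}.
\end{proof}

With Example~\ref{ex:forms}(ii) and (iv), Theorem~\ref{t:trotter} contains
the formula of Kato and Masuda and the sectorial formula of Kato and
Simon, for initial points in $\overline C$. It also allows these classes
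to be mixed with each other and with nonlinear operators that have no
potential.

\begin{example}
Let $V$, $\Lambda$, and $A$ be as in Example~\ref{ex:forms}(iv). A typical
case is $\HH=L^2(\Omega)$, $V=W_0^{1,p}(\Omega)$ with $p\geq2$ and $\Omega$
bounded, and $\Lambda x=-\operatorname{div}a(\cdot,\nabla x)$, where $a$ is
a monotone Leray--Lions field \cite{Li}. Let $f\in\Gamma_0(\HH)$ be finite
at one point of $V$. Theorems~\ref{t:trotter} and~\ref{t:DR} apply to $A$
and $\partial f$, with
\[
F(x,y)=\Big\langle y-x,\Lambda\Big(\frac{x+y}2\Big)\Big\rangle+f(y)-f(x).
\]
By monotonicity and hemicontinuity, the limit $M$ is the operator of the
mixed variational inequality: $u\in Mx$ if and only if
$x\in V\cap\dom f$ and
\[
(\forall y\in V)\quad
\langle y-x,\Lambda x\rangle+f(y)-f(x)\geq\scal{y-x}{u}.
\]
\end{example}

\section{Necessity of closed forms}\label{sec:4}

We turn to the second question in Problem~\ref{prob:1}. As in Matolcsi's
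linear theorem \cite{Ma}, it is enough to test the product formula against
projections. We add two scalar unknowns on which $A$ does not act, and we
couple them to $A$ through two convex constraints.

\begin{theorem}\label{t:conv}
Let $A$ be maximally monotone and let $C$ be a convex set with
$\dom A\subset C\subset\cdom A$. Set $\GG=\HH\times\RR^2$,
$\widehat C=C\times\RR^2$, and $\widehat A(x,\xi)=Ax\times\{0\}$. For
$w\in\GG$ and closed convex sets $K,L\subset\GG$ with
$Q=\widehat C\cap K\cap L\neq\varnothing$, set
\begin{equation}\label{e:test}
U_h=P_LP_KJ_{h(\widehat A-w)}.
\end{equation}
The following are equivalent:
\begin{enumerate}
\item $A$ has a closed form on $C$.
\item For all such $w,K,L$, the family $(U_h)$ satisfies the product
formula with a limit $M$ such that $\dom M\subset Q\subset\cdom M$.
\item For all such $w,K,L$ and every $p_0\in Q$, $U_{t/n}^np_0$ converges
to some $p(t)$ uniformly for bounded $t\geq0$. If $p$ is eventually
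constant, its final value lies in $\widehat C$.
\end{enumerate}
\end{theorem}

The proof rests on the next lemma. It builds a single convex set whose
projector reacts, at different step sizes, to prescribed sequences in the
graph of $A$. Set $\KK=\HH\times\RR$ and $B(x,s)=Ax\times\{0\}$, so that
$\GG=\KK\times\RR$.

\begin{lemma}\label{l:real}
Suppose that Theorem~\ref{t:conv}\textup{(iii)} holds. Let
$I\subset\KK$ be a compact segment and let $\mathcal J\neq\varnothing$ be
at most countable. For each $j\in\mathcal J$, let $q_j\in I$, $b_j\in\KK$,
and $(\zeta_{j,n},\upsilon_{j,n})\in\gra B$ satisfy
$\zeta_{j,n}\weakly q_j$ and
\begin{equation}\label{e:outer}
(\forall n)(\forall q\in I)\quad
\scal{\zeta_{j,n}-q}{b_j-\upsilon_{j,n}}>0.
\end{equation}
Let $w\in\KK$ and $p_0\in I\cap(C\times\RR)$. Then there is a continuous
curve $p\colon\left[0,+\infty\right[\to\KK$ with $p(0)=p_0$ such that, for
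all $j\in\mathcal J$ and $0\leq s\leq t$,
\begin{equation}\label{e:evi}
\|p(t)-q_j\|^2\leq\|p(s)-q_j\|^2+2\int_s^t\scal{p(\tau)-q_j}{w-b_j}\,d\tau.
\end{equation}
If $p$ is eventually constant, its final value lies in $C\times\RR$. If
$\mathcal J$ is finite, $p$ takes its values in $I$.
\end{lemma}

\begin{proof}
\emph{The set $K$.} Let $(j_k)_{k\geq1}$ take each value in $\mathcal J$
infinitely often. We choose indices $n_k\geq k$ and steps $h_k>0$ by
induction. Write
\[
(z_k,u_k)=(\zeta_{j_k,n_k},\upsilon_{j_k,n_k}),\qquad
\nu_k=b_{j_k}-u_k,\qquad
\gamma_k=\min_{q\in I}\scal{z_k-q}{\nu_k}>0,
\]
and set $r_k=\sqrt{h_k\gamma_k/3}$ and $a_k=(z_k-h_k\nu_k,r_k)\in\GG$.
Define on $\GG$ the affine function
\[
\varphi_k(\xi,r)=\scal{(\xi,r)-a_k}{(z_k,0)-a_k}
=h_k\scal{\xi-z_k}{\nu_k}+h_k^2\|\nu_k\|^2+r_k^2-rr_k.
\]
If $h_k\|\nu_k\|^2\leq\gamma_k/3$, then $\varphi_k<0$ on $I\times\{0\}$.

At stage $k$, weak convergence allows us to choose $n_k$ so that
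$\varphi_i(z_k,0)<0$ for all $i<k$. We then take $h_k$ so small that
\[
h_k\|\nu_k\|^2\leq\frac{\gamma_k}3,\qquad
h_k(1+\|u_k\|+\|\nu_k\|)\leq\frac1k,
\]
and that $\varphi_i(a_k)\leq0$ and $\varphi_k(a_i)\leq0$ for all $i<k$.
This is possible because, as $h_k\downarrow0$, we have $a_k\to(z_k,0)$ and
$\varphi_k(a_i)=O(h_k)-r_i\sqrt{h_k\gamma_k/3}$.

Let $K$ be the closed convex hull of $(I\times\{0\})\cup\{a_k\}_{k\geq1}$.
Since $a_k\in K$ and $\varphi_k\leq0$ on $K$, we have $P_K(z_k,0)=a_k$.

\emph{The curve.} Let $L=\KK\times\{0\}$, which we identify with $\KK$.
The operator \eqref{e:test} maps $L$ into itself, and there
$U_hq=P_LP_KJ_{hB}(q+hw)$. Let $p(t)=\lim U_{t/n}^np_0$. Since
$U_hp_0\to p_0$ as $h\downarrow0$, each map $t\mapsto U_{t/n}^np_0$ is
continuous on $\left[0,+\infty\right[$. Hence so is $p$. The assertion on
the final value is part of the hypothesis.

Set $e_k=z_k+h_k(u_k-w)$. Then
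$U_{h_k}e_k=z_k-h_k\nu_k=e_k+h_k(w-b_{j_k})$. By nonexpansiveness,
\begin{equation}\label{e:disc}
(\forall q\in\KK)\quad
\|U_{h_k}q-e_k\|^2\leq\|q-e_k\|^2+2h_k\scal{U_{h_k}q-e_k}{w-b_{j_k}}.
\end{equation}
Fix $j$ and $0<s<t$. Add the inequalities \eqref{e:disc} for
$q=U_{h_k}^Np_0$, where $\lfloor s/h_k\rfloor\leq N<\lfloor t/h_k\rfloor$,
and let $k\to+\infty$ with $j_k=j$. By uniform convergence,
$U_{h_k}^Np_0-p(Nh_k)\to0$ uniformly for
$\lfloor s/h_k\rfloor\leq N\leq\lfloor t/h_k\rfloor$. The terms $\|e_k\|^2$
cancel, and $e_k\weakly q_j$. We obtain \eqref{e:evi}, which extends to
$s=0$ by continuity.

\emph{Confinement.} We have
$\|U_{t/n}^{n+1}p_0-U_{t/n}^np_0\|\leq\|U_{t/n}p_0-p_0\|\to0$. Hence $p(t)$
is a fixed point of $P_LP_KP_D$, where $D=\cdom\widehat A$. The three sets
contain $p_0$, and each projector strictly decreases the distance to $p_0$
of any point that it moves. Thus $p(t)\in K\cap L$.

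Suppose that $\mathcal J$ is finite. Let $v\in\KK$ and
$c>\max_{q\in I}\scal qv$. Then $\scal{z_k-h_k\nu_k}{v}\leq c$ for all but
finitely many $k$. Since every $r_k$ is positive, there is $\mu\geq0$ such
that $\scal\xi v\leq c+\mu r$ for all $(\xi,r)\in K$. By separation,
$K\cap L=I\times\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:conv}]
(i)$\Rightarrow$(ii). If $F$ is a closed form of $A$ on $C$, then
\[
\big((x,\xi),(y,\eta)\big)\mapsto F(x,y)-\scal{(y-x,\eta-\xi)}{w}
\]
is a closed form of $\widehat A-w$ on $\widehat C$. Apply
Theorems~\ref{t:sum} and~\ref{t:trotter} to $\widehat A-w$, $N_K$, and
$N_L$.

(ii)$\Rightarrow$(iii). The rest points of $(e^{-tM})$ lie in $\dom M$.

(iii)$\Rightarrow$(i). We first explain how to obtain \eqref{e:outer}. Let
$(z_n,u_n)$ be admissible at $x$, let $y\in\HH$, and let $\beta\neq0$
satisfy $\varliminf\scal{z_n-y}{u_n}<\beta$. Set
\[
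q=(x,1),\qquad q'=(y,0),\qquad I=[q',q],\qquad b=(0,\beta).
\]
Put $\zeta_n=(z_n,1+\delta_n)$ and $\upsilon_n=(u_n,0)$, where
$\beta\delta_n=\max\{\scal{z_n-x}{u_n},0\}+1/n$. Then $\delta_n\to0$,
$\zeta_n\weakly q$, and
\begin{align*}
\scal{\zeta_n-q}{b-\upsilon_n}&=\beta\delta_n-\scal{z_n-x}{u_n}>0,\\
\scal{\zeta_n-q'}{b-\upsilon_n}&=\beta(1+\delta_n)-\scal{z_n-y}{u_n}.
\end{align*}
Hence \eqref{e:outer} holds along a subsequence, with data $(q,b)$.
Symmetrically, take a sequence $(z_n',u_n')$ admissible at $y$ and
$\beta'\neq0$ with $\varliminf\scal{z_n'-x}{u_n'}<\beta'$. Reflecting the
last coordinate about $1/2$, we obtain \eqref{e:outer} on the same
segment, with data $(q',b')$, where $b'=(0,-\beta')$.

For $y\in C$ and $x\in\HH$, let $E(y,x)$ be the infimum of
$\varliminf\scal{z_n-y}{u_n}$ over all sequences admissible at $x$, with
$\inf\varnothing=+\infty$. We establish three properties.

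\emph{(a) If $E(y,x)<+\infty$, then $x\in C$.} Take a nonzero
$\beta>E(y,x)$. Apply Lemma~\ref{l:real} with the single pair $(q,b)$,
$w=(0,\beta+1)$, and $p_0=q'$. Then $p(t)=q+\rho(t)(q'-q)$, with
$0\leq\rho\leq1$. With $d=\|q-q'\|$, \eqref{e:evi} reads
\[
d^2\big(\rho(t)^2-\rho(s)^2\big)\leq-2\int_s^t\rho(\tau)\,d\tau.
\]
Thus $\rho$ is nonincreasing, and its upper right Dini derivative is at
most $-1/d^2$ wherever $\rho>0$. Hence $p(t)=q$ for $t\geq d^2$, and
$x\in C$.

\emph{(b) $E(y,x)>-\infty$.} Otherwise, we can apply Lemma~\ref{l:real}
with $q_j=q$ and $b_j=(0,-j)$ for all $j\geq1$, $w=0$, and $p_0=q'$. If
$\pi(t)$ is the last coordinate of $p(t)$, then \eqref{e:evi} gives
\[
0\leq\|q'-q\|^2+2j\int_0^t(\pi(\tau)-1)\,d\tau.
\]
Since $\pi$ is continuous and $\pi(0)=0$, the integral is negative for
small $t>0$. Letting $j\to+\infty$ gives a contradiction.

\emph{(c) $E(y,x)+E(x,y)\geq0$ for $x,y\in C$.} Otherwise, choose nonzero
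$\beta>E(y,x)$ and $\beta'>E(x,y)$ with $\beta+\beta'<0$. Apply
Lemma~\ref{l:real} with the pairs $(q,b)$ and $(q',b')$, $w=(b+b')/2$, and
$p_0=(q+q')/2$. Set $\Phi=\|\cdot-q\|^2+\|\cdot-q'\|^2$. Adding the two
inequalities \eqref{e:evi} gives
\[
\Phi(p(1))\leq\Phi(p_0)+\beta+\beta'<\Phi(p_0).
\]
This is impossible, because $p_0$ minimizes $\Phi$.

For $x,y\in C$, (b) and (c) show that $[-E(x,y),E(y,x)]\cap\RR$ is a
nonempty closed interval. Let $F(y,x)$ be its point of least absolute
value. Exchanging $x$ and $y$ replaces the interval by its opposite, so
$F$ is antisymmetric. The inequality $F\leq E$ and (a) give \eqref{e:form}.
\end{proof}

Finally, we show that closed forms can fail to exist in finite dimension,
even for operators that resemble subdifferentials. Recall that $A$ is
$N$-cyclically monotone if $\sum_{i=1}^N\scal{p_{i+1}-p_i}{u_i}\leq0$
whenever $(p_i,u_i)\in\gra A$ and $p_{N+1}=p_1$. A maximally monotone
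operator with this property for every $N$ is a subdifferential, so the
theorem of \cite{KM} applies to it. No finite $N$ is enough.

\begin{theorem}\label{t:plane}
Let $N\geq2$ and $K=\RR\times\{0\}$. There is a maximally monotone and
$N$-cyclically monotone operator $A$ on $\RR^2$, with $0\in\dom A$ and
$K\subset\cdom A$, such that the sequences
\[
(P_KJ_{tA/n})^n0\qquad\text{and}\qquad(P_Ke^{-tA/n})^n0
\]
diverge for every $t>0$. In particular, $A$ has no closed form.
\end{theorem}

\begin{proof}
Set $\kappa=1/(100N^4)$ and
$a(r)=1+\kappa\sin\big(\ln(1+\ln(1+|\ln r|))\big)$ for $r>0$. Define
\[
A(s,r)=\Big(a(r)s-1,\,-\frac{\kappa s^2}{r}\Big)\quad\text{if }r>0,\qquad
A(0,0)=\{-1\}\times\left]-\infty,0\right],
\]
and $A(s,r)=\varnothing$ elsewhere.

\emph{Cyclic monotonicity.} The graph points above $(0,0)$ are limits of
graph points with $r>0$. It therefore suffices to consider a cycle
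$(s_i,r_i)$ with all $r_i>0$. With $\theta_i=\ln(r_{i+1}/r_i)$, the cyclic
sum is $\Sigma_1+\kappa\Sigma_2$, where
\[
\Sigma_1=\sum_ia(r_i)s_i(s_{i+1}-s_i)\quad\text{and}\quad
\Sigma_2=\sum_is_i^2(1-e^{\theta_i}).
\]
Put $\delta=\max_i|s_{i+1}-s_i|$, $\sigma=\min_i|s_i|$, and
$\psi=\min\{1,\max_i|\theta_i|\}$. Then $|s_i|\leq\sigma+N\delta$,
$|a(r_i)-a(r_1)|\leq2\kappa N\psi$, and
$\sum_is_i(s_{i+1}-s_i)\leq-\delta^2/2$. Since $a\geq1/2$,
\[
\Sigma_1\leq-\frac{\delta^2}4+2\kappa N^2\psi\delta(\sigma+N\delta).
\]
We have $\sum_i\theta_i=0$, $e^\theta-1-\theta\geq\min\{1,\theta^2\}/3$, and
$1-e^{\theta_i}\leq\psi$. Hence
\begin{align*}
\Sigma_2&=\sigma^2\sum_i(1+\theta_i-e^{\theta_i})
+\sum_i(s_i^2-\sigma^2)(1-e^{\theta_i})\\
&\leq-\frac{\sigma^2\psi^2}3+N^2\psi\delta(2\sigma+N\delta).
\end{align*}
Set $X=\sigma\psi$. As $3\kappa N^3\leq1/8$ and
$16\kappa^2N^4\leq\kappa/6$, we conclude that
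\[
\Sigma_1+\kappa\Sigma_2
\leq-\frac{\delta^2}8+4\kappa N^2\delta X-\frac{\kappa X^2}3\leq0.
\]
In particular, $A$ is monotone.

\emph{Maximality.} We solve $(w_1,w_2)\in(s,r)+A(s,r)$. If $w_1=-1$, take
$(s,r)=(0,\max\{w_2,0\})$. Otherwise, take $s=(w_1+1)/(1+a(r))$. The
continuous function $r\mapsto r-\kappa s^2/r$ then maps
$\left]0,+\infty\right[$ onto $\RR$. Thus $\Id+A$ is onto.

\emph{Divergence.} As $h\downarrow0$, $a(r)-a(h)\to0$ uniformly for
$r\in[h^2,h^{1/3}]$. Let $s\in[0,2]$. The point $(s',r')=J_{hA}(s,0)$
satisfies
\[
s'=\frac{s+h}{1+ha(r')}\in[0,2]\quad\text{and}\quad r'=\sqrt{\kappa h}\,s',
\]
so $r'\in[h^2,h^{1/3}]$ for small $h$.

For the semigroup, replacing the initial point $(s,0)$ by $(s,h^2)$ changes
the result by at most $h^2$. Trajectories in $\{r>0\}$ solve
$\dot s=1-a(r)s$ and $(r^2)^{\textstyle\cdot}=2\kappa s^2$. They keep $s$
in $[0,2]$, and by continuity so do the trajectories that start on $K$.
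For small $h$, the trajectory from $(s,h^2)$ keeps $r$ in $[h^2,h^{1/3}]$
up to time $h$.

Thus one step of either scheme maps $[0,2]\times\{0\}$ into itself, and it
acts there as $s\mapsto s+h(1-a(h)s)+o(h)$, uniformly in $s$. After $n$
steps of size $t/n$ from the origin, the first coordinate is
\[
\frac{1-e^{-\alpha_nt}}{\alpha_n}+o(1),\quad\text{where }\alpha_n=a(t/n).
\]
The cluster points of $(\alpha_n)$ fill $[1-\kappa,1+\kappa]$, and
$\alpha\mapsto(1-e^{-\alpha t})/\alpha$ is strictly decreasing. Hence both
sequences diverge. Since $0\in K\cap\dom A$, Theorem~\ref{t:trotter} shows
that $A$ has no closed form.
\end{proof}

\end{document}
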